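# Power Iterations on Monte Carlo PageRank Estimates: A Short Proof of the Variance and Error Guarantees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Personalized PageRank (PPR) can be estimated by sampling random walks and applying $K$ power iterations to the result. Liao et al. (SIGMOD 2023) state that this multiplies the variance by at most $(1-\alpha)^{2K}$, and the number of walks needed for a relative error guarantee by $(1-\alpha)^K$. We give a short, self-contained proof of both statements for every directed graph without dangling nodes and every source distribution. The variance bound takes one line once we observe that the coordinates of a sample are nonpositively correlated. The error bound needs no imported concentration inequality and no lower bound on $K$. For fixed $\alpha$, $m=O(n\log n)$ and $\epsilon\le 1/2$, we recover the expected running time $O(n\log n\log(1/\epsilon))$. The variance argument also covers the root-based spanning forests estimator. Finally, we show that the one-step lemma behind the original variance proof is false, as is the Euclidean variance bound stated for the degree-averaged forests estimator.

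## 1 INTRODUCTION

Let $G$ be a directed graph with $n$ nodes and $m$ edges. An $\alpha$-random walk on $G$ stops with probability $\alpha$ before each move, and otherwise moves to a uniformly random out-neighbor. If its starting node has distribution $\sigma$, the distribution of its last node is the PPR vector $\pi$.

Bidirectional algorithms for computing $\pi$ propagate probability mass deterministically and then sample walks [12, 15]. The algorithm PW of Liao, Li, Dai, Chen, Qin and Wang [6] reverses this order: it averages $T$ walks and then runs $K$ power iterations. Their main result consists of a variance bound, a relative error guarantee and a running time for PW. It is spread over Lemmas 3.6–3.9, Lemma 3.11 and Corollary 1 of [6], and we collect it in Theorem 3.3 and Corollary 1 below. We do not treat their second technique, progressive sampling.

The original analysis follows the variance one iteration at a time, using the eigenvalues of the transition matrix. We instead treat the $K$ iterations as one nonnegative matrix and look at the signs of the covariances. Our contributions are as follows.

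**A one-line variance proof.** A stochastic matrix cannot increase the variance of a vector whose coordinates are nonpositively correlated (Lemma 3.1). This replaces both the spectral argument and the induction. It also repairs them, since the induction can fail at its second step (Section 5.1). We know of no earlier valid proof of the stated bound.

**A direct error proof.** We apply Chernoff's method using only the range and the mean of a sample (Lemma 3.2). The method is classical, and the simplification here is more modest. We obtain the constant of [6] without a second-moment estimate or a cited tail bound, and we drop the hypothesis $K>\log_{1-\alpha}\mu$, where $\mu$ is the PPR threshold.

**Both forest variance claims settled.** The bound for the root-based estimator follows from Lemma 3.1 and Wilson's algorithm (Section 4). The corresponding Euclidean bound for the degree-averaged estimator is false (Section 5.2), although it holds in a degree-weighted norm.

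The proof of the main result is Section 3 together with Eq. (1). It does not depend on Sections 4 and 5.

## 2 PRELIMINARIES

Throughout, $0<\alpha<1$ and every node of $G=(V,E)$ has an out-neighbor, so $n\le m$. The transition matrix $P$ has $P(v,u)=1/d_{out}(u)$ if $(u,v)\in E$, and $0$ otherwise. It is *stochastic*, meaning that its columns are probability vectors. We write $e_u$ for the unit vector at $u$, and $\pi_u$ for the PPR vector with source $e_u$. The variance of a random vector is

$$\mathrm{Var}[x]=\mathbb E\|x-\mathbb Ex\|_2^2=\sum_u\mathrm{Var}[x(u)].$$

**Definition 2.1.** An estimate $\hat\pi$ is *$\epsilon$-accurate at $t$* if $|\hat\pi(t)-\pi(t)|\le\epsilon\,\pi(t)$. Approximate PPR computation asks that this hold with probability at least $1-p_f$ at each node $t$ with $\pi(t)\ge\mu$.

### 2.1 Basic PPR Computation Techniques

**Power iteration.** One iteration is the map $\Phi(z)=\alpha\sigma+(1-\alpha)Pz$. Conditioning on whether a walk makes at least one move gives $\Phi(\pi)=\pi$. Fix an integer $K\ge0$ and put $q=(1-\alpha)^K$. The matrix $R=P^K$ is stochastic, the vector $b=\Phi^K(0)$ is nonnegative, and

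$$\Phi^K(z)=b+qRz,\qquad \pi=b+qR\pi. \tag{1}$$

**Sampling followed by iteration.** Call $x$ a *sample* if it is a random probability vector with $\mathbb Ex=\pi$. Given independent copies $x_1,\dots,x_T$ of $x$, set

$$\hat\pi=\Phi^K\Big(\frac1T\sum_{i=1}^Tx_i\Big).$$

By Eq. (1), $\mathbb E\hat\pi=\pi$. The algorithm PW is the case $x=\bar x:=e_w$, where $w$ is the last node of an $\alpha$-random walk started from $\sigma$.

Running times assume unit-cost arithmetic and random choices. We use the alias method, which draws from a distribution on $n$ points in $O(1)$ time after $O(n)$ preprocessing [11].

### 2.2 The Existing Analysis

Lemma 3.4 of [6] asserts that $\mathrm{Var}[\Phi(x)]\le(1-\alpha)^2\mathrm{Var}[x]$ for every unbiased $x$, and all the $K$-step variance bounds there are obtained by iterating it. Its proof infers $\|Pz\|_2\le\|z\|_2$ from the eigenvalues of $P$. That inference is invalid, because $P$ need not be normal.

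The error bound of [6] follows the analysis of FORA [12]: it bounds a second moment and inserts it into a Bernstein-type inequality. The second-moment step in [6] uses $K>\log_{1-\alpha}\mu$. The value of $K$ later chosen for the running time violates this condition when $\epsilon$ is constant, $\mu=1/n$ and $n$ is large.

## 3 ANALYSIS OF THE α-RANDOM WALK ESTIMATOR

We prove two lemmas for a general sample $x$ and then apply them to $\bar x$.

### 3.1 Variance Reduction by Power Iterations

**Lemma 3.1.** *If $\mathrm{Cov}(x(u),x(v))\le0$ for all $u\ne v$, then $\mathrm{Var}[\hat\pi]\le q^2\,\mathrm{Var}[x]/T$.*

*Proof.* By Eq. (1) and independence, $\mathrm{Var}[\hat\pi]=q^2\,\mathrm{Var}[Rx]/T$. The columns of $R$ are probability vectors, so their inner products lie in $[0,1]$. Hence

$$\mathrm{Var}[Rx]=\sum_{u,v}\langle Re_u,Re_v\rangle\,\mathrm{Cov}(x(u),x(v))\le\sum_u\mathrm{Var}[x(u)].\qquad\square$$

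Equality holds on a directed cycle, where $R$ is a permutation matrix. The hypothesis is also necessary if the last inequality is to hold for every stochastic $R$. Indeed, the matrix that sends $e_u$ to $e_v$ and fixes the other unit vectors changes the variance by exactly $2\,\mathrm{Cov}(x(u),x(v))$.

### 3.2 Relative Error Guarantee

**Lemma 3.2.** *For every sample $x$, every $\epsilon>0$ and every node $t$,*

$$\Pr\big[\,|\hat\pi(t)-\pi(t)|\ge\epsilon\pi(t)\,\big]\le2\exp\Big(-\frac{T\pi(t)}{q}\cdot\frac{\epsilon^2}{2+2\epsilon/3}\Big).$$

*Proof.* The variables $Y_i=(Rx_i)(t)$ are independent, lie in $[0,1]$, and have mean $y=(R\pi)(t)$. Put $S=\sum_i(Y_i-y)$ and $M=T\pi(t)/q$. By Eq. (1), the event in question is $|S|\ge\epsilon M$, and $Ty\le M$ because $b\ge0$.

Let $s=\epsilon/(1+\epsilon/3)$ and $\lambda=\pm s$. Since $j!\ge2\cdot3^{j-2}$ for $j\ge2$,

$$e^\lambda-1-\lambda\le\frac{s^2/2}{1-s/3}=\frac{s\epsilon}{2}.$$

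By convexity, $\mathbb Ee^{\lambda Y_i}\le1+(e^\lambda-1)y\le e^{(e^\lambda-1)y}$. Therefore

$$\mathbb Ee^{\lambda S}\le e^{Ty(e^\lambda-1-\lambda)}\le e^{Ms\epsilon/2}.$$

Markov's inequality now gives $\Pr[\pm S\ge\epsilon M]\le e^{-Ms\epsilon/2}$ for each sign. Finally, $s\epsilon/2=\epsilon^2/(2+2\epsilon/3)$. $\square$

### 3.3 The Guarantees of PW

**Theorem 3.3.** *On every directed graph without dangling nodes, and for all $\sigma$, $K\ge0$ and $T\ge1$, the output $\hat\pi$ of PW has the following properties.*

1. *It is unbiased, and $\mathrm{Var}[\hat\pi]\le(1-\alpha)^{2K}(1-\|\pi\|_2^2)/T$.*
2. *Let $\epsilon,\mu>0$ and $0<p_f<1$, and suppose that*
$$T\ge(1-\alpha)^KW,\qquad W=\frac{(2+2\epsilon/3)\ln(2/p_f)}{\epsilon^2\mu}.$$
*Then at each node $t$ with $\pi(t)\ge\mu$, it is $\epsilon$-accurate with probability at least $1-p_f$.*
3. *For $K\ge1$, it is computed in expected time $O(T/\alpha+Km)$.*

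*Proof.* A walk ends at only one node, so $\mathrm{Cov}(\bar x(u),\bar x(v))=-\pi(u)\pi(v)$ for $u\ne v$, and $\mathrm{Var}[\bar x]=1-\|\pi\|_2^2$. Lemma 3.1 gives part 1, and Lemma 3.2 gives part 2. A walk makes fewer than $1/\alpha$ moves in expectation and an iteration costs $O(m)$, which gives part 3. $\square$

**Corollary 1.** *Let $n\ge2$ and $0<\epsilon\le1$. If $T\ge3(1-\alpha)^Kn\ln(2n^2)/\epsilon^2$, then with probability at least $1-1/n$, PW is $\epsilon$-accurate at all nodes with $\pi(t)\ge1/n$ simultaneously. For $\epsilon\le1/2$, this is achieved in expected time*

$$O\Big(\frac{n\log n+m\log(1/\epsilon)}{\alpha}\Big),$$

*which is $O(n\log n\log(1/\epsilon))$ when $\alpha$ is fixed and $m=O(n\log n)$.*

*Proof.* Apply part 2 with $\mu=1/n$ and $p_f=1/n^2$, and take a union bound. For the running time, choose $K=\lceil(2/\alpha)\ln(1/\epsilon)\rceil$, so that $q\le\epsilon^2$, and $T=\lceil3n\ln(2n^2)\rceil$. $\square$

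This is the trade-off $\epsilon=O\big(\sqrt{(1-\alpha)^Kn\log n/T}\big)$ of [6, Corollary 1], with the constant suppressed there made explicit.

## 4 ANALYSIS OF THE SPANNING FORESTS ESTIMATORS

The forest sampler of [5] processes the nodes in a fixed order. From each node outside the current forest, it runs an $\alpha$-random walk until the walk stops or meets the forest, and adds the loop-erased path. If the walk stopped without meeting the forest, its last node becomes a root. Let $\rho(u)$ be the root of $u$ in the final forest.

We use Wilson's theorem [14], applied to the chain with an extra absorbing state for stopping. It says that, *for every order of the nodes, a rooted spanning forest is output with probability proportional to $\prod_{r}\frac{\alpha}{1-\alpha}d_{out}(r)$, the product being over its roots.* In particular, we may choose the order freely.

### 4.1 The Root-Based Estimator

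Let $\tilde x=\sum_u\sigma(u)e_{\rho(u)}$. Processing $u$ first shows that $\rho(u)$ has distribution $\pi_u$, so $\tilde x$ is a sample.

**Lemma 4.1.** *Distinct coordinates of $\tilde x$ are nonpositively correlated.*

*Proof.* Fix nodes $a\ne c$. We claim that for all $u,v$,

$$\Pr[\rho(u)=a,\ \rho(v)=c]\le\pi_u(a)\,\pi_v(c).$$

The left side is zero if $u=v$. Otherwise, draw complete independent $\alpha$-random walks from $u$ and $v$, and use them to process $u$ first and $v$ second. Then $\rho(u)$ is the last node of the first walk. If $\rho(v)\ne\rho(u)$, the second walk never met the first tree, so $\rho(v)$ is its last node. This proves the claim. Multiplying by $\sigma(u)\sigma(v)$ and summing gives $\mathbb E[\tilde x(a)\tilde x(c)]\le\pi(a)\pi(c)$. $\square$

Let $Q(u,v)=\Pr[\rho(u)=\rho(v)]$. Then $\mathbb E\|\tilde x\|_2^2=\sigma^{\top}Q\sigma$, and Lemma 3.1 yields the bound stated as [6, Lemma 4.7].

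**Corollary 2.** *For $x=\tilde x$, we have $\mathrm{Var}[\hat\pi]\le(1-\alpha)^{2K}(\sigma^\top Q\sigma-\|\pi\|_2^2)/T$.*

### 4.2 The Degree-Averaged Estimator

Suppose that $G$ is undirected. The estimator $\dot x$ spreads the $\sigma$-mass of each tree over its nodes in proportion to their degrees $d(v)$. By Wilson's theorem, given the unrooted forest, the root of each tree is chosen in proportion to degree. So $\dot x$ is a conditional expectation of $\tilde x$, and hence a sample. By Lemma 3.2, part 2 of Theorem 3.3 holds for both forest estimators, with $T$ counting forests.

The variance bound holds for $\dot x$ in the norm $\|z\|_d^2=\sum_vz(v)^2/d(v)$. The Cauchy–Schwarz inequality gives the standard contraction

$$\|Pz\|_d^2=\sum_v\frac1{d(v)}\Big(\sum_{u\sim v}\frac{z(u)}{d(u)}\Big)^2\le\sum_v\sum_{u\sim v}\frac{z(u)^2}{d(u)^2}=\|z\|_d^2.$$

By Eq. (1) and independence, $\mathbb E\|\hat\pi-\pi\|_d^2\le q^2\,\mathbb E\|\dot x-\pi\|_d^2/T$.

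## 5 COUNTEREXAMPLES

### 5.1 The One-Step Bound

**Lemma 5.1.** *The inequality $\mathrm{Var}[\Phi(x)]\le(1-\alpha)^2\mathrm{Var}[x]$ can fail for $x=\Phi(\bar x)$.*

*Proof.* Take two disjoint undirected paths with three nodes each. Let $\alpha=1/2$, and let $\sigma$ be uniform on the two middle nodes $c_1,c_2$. A walk ends at $c_i$ with probability $1/3$, and at an end of path $i$ with probability $1/6$.

Let $f_i$ be the uniform distribution on the two ends of path $i$. Then $P\bar x$ equals $f_i$ with probability $1/3$ and $e_{c_i}$ with probability $1/6$. For $P^2\bar x$ these probabilities are exchanged. The four vectors are orthogonal and $\|f_i\|_2^2=1/2$, so

$$\mathrm{Var}[P\bar x]=2\Big(\frac29\cdot\frac12+\frac5{36}\Big)=\frac12,\qquad \mathrm{Var}[P^2\bar x]=2\Big(\frac29+\frac5{36}\cdot\frac12\Big)=\frac7{12}.$$

By Eq. (1), $\mathrm{Var}[\Phi^2(\bar x)]=\frac76(1-\alpha)^2\,\mathrm{Var}[\Phi(\bar x)]$. $\square$

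Both values are below $\mathrm{Var}[\bar x]=3/4$, as Lemma 3.1 requires. The $K$-step bound is true, but it does not hold step by step.

### 5.2 The Euclidean Bound for Degree Averaging

Lemma 4.8 of [6], reading its superscript $\langle1\rangle$ as $\langle K\rangle$, asserts that $\mathrm{Var}[\Phi^K(\dot x)]\le(1-\alpha)^{2K}\mathrm{Var}[\dot x]$.

**Lemma 5.2.** *For $\alpha=0.01$, this inequality fails for some connected undirected graph, some single source and some $K$.*

*Proof.* For $i=1,2$, take a clique $C_i$ on $k$ nodes and a hub $h_i$ adjacent to all of $C_i$. Attach $k^4$ leaves to $h_i$, forming a star. Join a source $s$ to one node $a_i$ of each clique, and let $\sigma=e_s$. Then $\dot x$ is the degree-proportional distribution on the tree $U$ containing $s$. All limits below are as $k\to\infty$.

*The variance before iterating.* Process $s,h_1,h_2,a_1,a_2$ first, in this order. Fix $i$ and $\ell\ge1$. With probability $\alpha(1-\alpha)^\ell/2$, the first walk makes exactly $\ell$ moves and begins by moving to $a_i$. Given this, the following all hold with probability $1-o(1)$:

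- the first walk visits $\ell$ distinct nodes of $C_i$;
- the walks from the hubs stay in their stars;
- the walk from $a_{3-i}$ avoids $s$.

Indeed, each walk has bounded expected length, and each move violates these conditions with probability $O(\ell/k)$.

In that case $h_1,h_2,a_{3-i}\notin U$. Since $U$ is connected, it lies in $\{s\}\cup C_i$ and contains at least $\ell$ clique nodes. Clique nodes have degree $k$ or $k+1$, so $\|\dot x\|_2^2\le\max_v\dot x(v)\le(1+1/k)/\ell$ and $\dot x(C_i)\ge1-2/k$. We always have $\|\dot x\|_2\le1$, so summing over $\ell$ by dominated convergence gives

$$\limsup\mathrm{Var}[\dot x]\le\alpha+\sum_{\ell\ge1}\frac{\alpha(1-\alpha)^\ell}{\ell}=\alpha+\alpha\ln\frac1\alpha<0.057.$$

Moreover, the event $A_i=\{\dot x(C_i)\ge1-2/k\}$ has probability at least $(1-\alpha)/2-o(1)=0.495-o(1)$.

*The variance after iterating.* Let $J=k^2$, and run a walk that never stops from any node of $C_i$. While it is in $C_i$, each move goes to $h_i$ with probability at least $1/(k+1)$. So it leaves $C_i$ within $J$ moves with probability $1-o(1)$.

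From any clique node other than $a_i$, moves to $a_i$ and to $h_i$ are equally likely. The expected number of visits to $a_i$ before leaving $C_i$ is therefore at most $2$, and the walk leaves through $s$ with probability at most $2/(k+1)$. Once at $h_i$, it stays in the star for $J+1$ further moves with probability at least $1-(J+1)/k^3$.

Thus, with probability $1-o(1)$, the walk is in the star of $h_i$ at times $J$ and $J+1$, and hence at $h_i$ at exactly one of these times. It follows that

$$Z=(P^J\dot x)(h_1)+(P^{J+1}\dot x)(h_1)$$

is uniformly $1-o(1)$ on $A_1$ and $o(1)$ on $A_2$. With $Z'$ an independent copy of $Z$,

$$\mathrm{Var}[Z]=\tfrac12\,\mathbb E(Z-Z')^2\ge0.495^2-o(1).$$

One of the two summands of $Z$ has variance at least $\mathrm{Var}[Z]/4$. So for large $k$ and some $K\in\{J,J+1\}$, we have $\mathrm{Var}[P^K\dot x]>0.061>\mathrm{Var}[\dot x]$. Multiplying by $q^2$ completes the proof. $\square$

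## 6 RELATED WORK

Monte Carlo estimation of PageRank goes back to Fogaras et al. [4] and Avrachenkov et al. [1]. FORA [12] combines it with forward push, and SpeedPPR [15] first reached the $O(n\log n\log(1/\epsilon))$ bound for $m=O(n\log n)$. See [16] for a survey. The algorithm PW, Eq. (1) and the guarantees reproved here come from [6]. The fact that the sampled part of an estimate has mean at most $\pi(t)$ also drives the analysis of FORA. The exponential-moment calculation in Lemma 3.2 is the textbook one, due to Bernstein and Chernoff [3, Chapter 2].

Pilavcı et al. [9] earlier reduced the variance of a forest estimator by a deterministic gradient step. Their eigenvalue argument is valid because their matrix is symmetric. Sun and Zhang [10] use a single iteration to improve estimates of the diagonal of the forest matrix.

Closest in spirit to Lemma 3.1 is the work of Lim and Weare [7] and of Weare and Webber [13] on randomly sparsified iterations. There, mean square errors are controlled through the matrix $1$-norm, and [13] uses a sampling scheme with negative correlations. Those algorithms differ from PW. The inequality in Lemma 3.1 is elementary, and we claim only its application here. Likewise, comparing Wilson's algorithm with independent walks, as in Lemma 4.1, is a standard device [2, 8].

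## 7 CONCLUSION

The guarantees of PW follow from writing $K$ power iterations as $z\mapsto b+qRz$ with $b\ge0$ and $R$ stochastic. The error bound then holds for every unbiased sample that is a probability vector. The Euclidean variance bound holds when the coordinates are also nonpositively correlated, which covers random walks and forest roots. It can fail for degree-averaged forests.
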